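# Dimension-Free Funnel Synthesis for Reach-Avoid-Stay Specifications with Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies reach-avoid-stay tasks for fully actuated nonlinear systems in the unit ball of $\mathbb R^n$, with safe and target sets described by $k$ normalized quadratic functions. We prove that every task feasible with margin $\delta$ has a safe funnel of length $(k/\delta)^{O(k)}$, whatever the dimension. The funnel follows a graph whose size obeys the same bound. A randomized algorithm finds the funnel and a closed-form controller in $(k/\delta)^{O(k)}N\log n$ real arithmetic operations, where $N$ is the input size. The result covers overlapping ellipsoidal obstacles of any eccentricity. Examples show that the exponent must grow linearly with $k$, that a margin is needed, and that one non-quadratic convex obstacle can force a length exponential in $n$.

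## I. Introduction

A reach-avoid-stay (RAS) specification asks a system to arrive at a target without meeting an obstacle or leaving its state space. The main difficulty in synthesis is the state dimension $n$. Symbolic control [2] at resolution $\delta$ uses a grid with about $\delta^{-n}$ cells, and exact roadmap algorithms [3], [4] are also exponential in $n$. Navigation fields avoid discretization but restrict the geometry, for example to disjoint ellipsoids [5].

Funnel control [6], [7] keeps the state in a prescribed tube by a closed-form law. Das and Jagtap [1] applied it to RAS tasks. They bend the funnel around each obstacle in a single coordinate, using a *circumvent function*, and repeat until no collision remains. Their guarantee for several obstacles is conditional on this loop terminating. Their construction suggests a basic question: **can the complexity of a safe funnel be bounded in terms of the number of obstacles and the clearance alone, independently of the dimension?**

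The closest results concern sets defined by $k$ quadratic inequalities. Such a set has $n^{O(k)}$ components [8], and a point in each can be found in $n^{O(k)}$ operations [9]. Its Betti numbers can be computed in $n^{2^{O(k)}}$ operations [10]. Inside the unit ball, its components have geodesic diameter bounded by a polynomial in $n$ of degree $O(k)$ [11]. In all these bounds the power of $n$ grows with $k$. Nearly linear time is known for approximately optimizing one quadratic over a ball [12].

This paper answers the question for quadratic constraints. We construct a graph with $(k/\varepsilon)^{O(k)}$ vertices whose walks reproduce, within $\varepsilon$, the values of $k$ normalized quadratics along every path in the unit ball from a given initial state (Theorem IV.5). For fully actuated systems and tasks feasible with margin $\delta$, this gives a funnel of length $(k/\delta)^{O(k)}$. For fixed $k$ and $\delta$, it is found in randomized time nearly linear in the input size (Theorem V.1). Section VI shows that the exponent has the right order and that the answer is negative for general convex obstacles.

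The study of quadrics through the eigenspaces of their linear combinations goes back to Agrachev; see [13]. We also use standard subspace iteration [16]. The new steps are a continuous choice of circumvent directions from a set with a dimension-free covering number, and a fixed-point argument that turns these directions into a safe path.

## II. Preliminaries and Problem Formulation

### A. Notations

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Throughout, $n\ge2$, $\mathbb B$ is the closed unit ball of $\mathbb R^n$, and $\mathbb S$ is the unit sphere of $\mathbb R^{n+1}$, with coordinates indexed from $0$. For $x\in\mathbb R^n$, put $\hat x=(1,x)$.

For a symmetric matrix $A$, the matrix $A_+$ is obtained by replacing negative eigenvalues with zero. The spectral projector for the eigenvalues at most $s$ is $P(A\le s)$, and similarly for other inequalities.

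Constants in $O(\cdot)$ are absolute. Algorithms use real arithmetic, square roots, and uniform and Gaussian random numbers at unit cost. We need two classical results.

**Lemma II.1** (Browder [14]). *Let $\Lambda\subset\mathbb R^d$ be nonempty, compact and convex, and let $\Phi:[0,1]\times\Lambda\to\Lambda$ be continuous. Then $\{(t,\lambda):\Phi(t,\lambda)=\lambda\}$ has a connected subset meeting both $\{t=0\}$ and $\{t=1\}$.*

**Lemma II.2** (Davis–Kahan [15]). *For symmetric $A,A'$ and $s<s'$,*
$$\|P(A\le s)\,P(A'\ge s')\|\le \|A-A'\|/(s'-s).$$

### B. System Definition

Consider the system
$$\dot x=f(x)+g(x)u,\qquad x(0)=a\in\mathbb B. \tag{1}$$
As in [1], it is fully actuated.

**Assumption 1.** The maps $f,g$ are locally Lipschitz on $\mathbb R^n$, and $g(x)$ has rank $n$ everywhere.

The controller may use $g$ but not $f$.

### C. Problem Formulation

A quadratic $q(x)=\hat x^TA\hat x$, with $A$ symmetric, is *normalized* if $\|A\|\le1$. It is then $5$-Lipschitz on $2\mathbb B$. Let $Q=(q_1,\dots,q_k)$ consist of normalized quadratics with matrices $A_1,\dots,A_k$. Let $N$ be $n$ plus the total number of nonzero entries of these matrices.

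The safe set (the state space minus the obstacles) and the target are
$$\mathbf S=\{x:\varphi_S(Q(x))>0\}\subset\mathbb B,\qquad \mathbf T=\{x:\varphi_T(Q(x))>0\}.$$
Here $\varphi_S,\varphi_T:\mathbb R^k\to\mathbb R$ are arbitrary $1$-Lipschitz functions for $\|\cdot\|_\infty$, and one evaluation counts as one operation. Minima and maxima of coordinates give all intersections and unions of the sets $\{q_j>0\}$. State constraints count towards $k$, so a ball uses one quadratic, while a box uses $n$.

Let $0<\delta\le1/2$. A path from $a$ is *$\delta$-feasible* if $\varphi_S\circ Q\ge\delta$ along it and $\varphi_T\circ Q\ge\delta$ at its end. The task is $\delta$-feasible if such a path exists. Nothing is assumed about its length.

**Problem II.3.** Given a $\delta$-feasible task, find a closed-form feedback under which the solution of (1) stays in $\mathbf S$ for all time and in $\mathbf T$ after a finite time.

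## III. Controller for a Given Funnel

We first record the standard funnel argument [6], which reduces Problem II.3 to geometry.

**Theorem III.1.** *Let Assumption 1 hold. Let $\gamma:[0,\infty)\to\mathbb R^n$ be piecewise linear, with $\gamma(0)=a$ and speed at most $\bar v>0$. Suppose the funnel $\{x:|x-\gamma(t)|<\varepsilon\}$ lies in $\mathbb B$ for all $t$. For any $\kappa>0$, the feedback*
$$u=-\kappa\, g(x)^T\big(g(x)g(x)^T\big)^{-1}\frac{e}{1-|e|^2},\qquad e=\frac{x-\gamma(t)}{\varepsilon}, \tag{2}$$
*keeps the solution in the funnel for all $t\ge0$. Moreover $|g(x)u|\le\bar f+\bar v$, where $\bar f=\max_{\mathbb B}|f|$.*

*Proof.* Along the maximal solution in the funnel, almost everywhere,
$$\frac\varepsilon2\frac{d}{dt}|e|^2\le |e|\Big(\bar f+\bar v-\frac{\kappa|e|}{1-|e|^2}\Big).$$
The bracket vanishes at a unique value $e^*\in(0,1)$ and is negative above it. Since $e(0)=0$, we have $|e|\le e^*$. Hence the solution is global, and $|gu|=\kappa|e|/(1-|e|^2)\le\bar f+\bar v$. ∎

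## IV. Dimension-Free Funnel Design

Fix $0<\varepsilon\le1/2$ and set
$$d=k+1,\quad r=d+2,\quad R=30d,\quad \rho=\frac{\varepsilon}{600},\quad \eta=\min\Big\{\frac{\varepsilon\rho^4}{16000},\frac1{1000d^3}\Big\},\quad \tau=\eta^4 .$$
Thus $\eta^{-O(d)}=(k/\varepsilon)^{O(k)}$. In Subsections A and B we assume $n\ge R$.

Let $A_0=\mathrm{diag}(1,0,\dots,0)$, and for $v\in\mathbb S$ put $H(v)=(v^TA_jv)_{j=0}^k$. Define
$$\Lambda=\{\lambda\in\mathbb R^d:\|\lambda\|_1\le1\},\qquad A_\lambda=\sum_{j=0}^k\lambda_jA_j .$$
Let $\alpha(\lambda)$ be the $R$th largest eigenvalue of $A_\lambda$, counted with multiplicity.

### A. Design of the Circumvent Set

Let $\mathcal G=\{\mu\in\tau\mathbb Z^d:\|\mu\|_1\le2\}$. For each $\mu\in\mathcal G$ we need a matrix $U_\mu$ with $R$ orthonormal columns such that
$$\|P(A_\mu\le\alpha(\mu)-\tau)\,U_\mu\|\le\tau,\qquad \|(I-U_\mu U_\mu^T)\,P(A_\mu\ge\alpha(\mu)+\tau)\|\le\tau. \tag{3}$$
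Leading eigenvectors satisfy (3), but cheaper approximations suffice.

**Lemma IV.1.** *With probability at least $7/8$, matrices satisfying (3) for all $\mu\in\mathcal G$ can be computed in $\eta^{-O(d)}N\log n$ operations.*

*Proof.* The spectrum of $M=A_\mu+3I$ lies in $[1,5]$. Take a standard Gaussian $(n+1)\times R$ matrix $\Omega$, and let $U_\mu$ be an orthonormal basis of the range of $M^m\Omega$.

In an eigenbasis, write $M=\mathrm{diag}(M_1,M_2)$, where $M_1$ carries the $R$ largest eigenvalues. Split $\Omega$ into $\Omega_1,\Omega_2$ accordingly. The range is the graph of
$$E=M_2^m\,\Omega_2\Omega_1^{-1}M_1^{-m}.$$
The first norm in (3) is at most the norm of the rows of $E$ belonging to eigenvalues of $A_\mu$ at most $\alpha(\mu)-\tau$. The second is at most the norm of the columns belonging to eigenvalues at least $\alpha(\mu)+\tau$. Both are at most $e^{-m\tau/6}\|\Omega_2\Omega_1^{-1}\|$.

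The reciprocal norm of each row of $\Omega_1^{-1}$ is distributed as the modulus of a standard Gaussian. Together with Markov's inequality for $\Omega_2$, this gives $\|\Omega_2\Omega_1^{-1}\|\le(n/p)^{O(1)}$ with probability at least $1-p$. Take $p=1/(8\,\#\mathcal G)$ and $m=O(\tau^{-1}\log(n/(p\tau)))$. Each multiplication of a vector by $M$ costs $O(N)$. ∎

For $\lambda\in\Lambda$, put
$$P_\lambda^-=P(A_\lambda\le\alpha(\lambda)-\eta),\qquad P_\lambda^+=P(A_\lambda\ge\alpha(\lambda)+\eta).$$
If $\|\lambda-\mu\|_\infty\le\tau$, then both $\|A_\lambda-A_\mu\|$ and $|\alpha(\lambda)-\alpha(\mu)|$ are at most $d\tau$. Lemma II.2 applies with a gap of at least $\eta-(d+1)\tau\ge\eta/2$. Combined with (3), it gives
$$\|P_\lambda^-U_\mu\|\le3d\eta^3,\qquad \|(I-U_\mu U_\mu^T)P_\lambda^+\|\le3d\eta^3. \tag{4}$$

The spaces at neighboring grid points may be unrelated, and interpolating their bases may cause cancellation. Random mixing prevents this.

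Let $\omega_\mu$ be the piecewise linear hat functions of the standard (Freudenthal) triangulation of $\tau\mathbb Z^d$. They are nonnegative, sum to one, and are $(2/\tau)$-Lipschitz for $\|\cdot\|_\infty$. At each $\lambda\in\Lambda$, at most $d+1$ of them are nonzero, and these have $\mu\in\mathcal G$ and $\|\lambda-\mu\|_\infty\le\tau$. Let $G_\mu$ be $R\times r$ matrices whose entries are all independent and uniform on $[-1,1]$. Define
$$Z_\lambda=\sum_{\mu\in\mathcal G}\omega_\mu(\lambda)U_\mu G_\mu .$$
Since $\|G_\mu\|\le R$ and $4(d+1)R\le1/\eta$,
$$\|Z_\lambda\|\le R,\qquad \|Z_\lambda-Z_{\lambda'}\|\le\eta^{-5}\|\lambda-\lambda'\|_\infty . \tag{5}$$

**Lemma IV.2.** *Assume (3). With probability at least $7/8$, the following hold for all $\lambda\in\Lambda$:*
$$|Z_\lambda\xi|\ge\eta|\xi|\quad\text{for all }\xi\in\mathbb R^r, \tag{6}$$
$$z^TA_\lambda z\ge\alpha(\lambda)-2\eta\quad\text{for all unit vectors }z\in\operatorname{ran}Z_\lambda. \tag{7}$$

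*Proof.* Fix $\lambda$ and a unit vector $\xi$. Choose $\mu$ with $\omega_\mu(\lambda)\ge1/(d+1)$, and condition on all the random matrices except $G_\mu$. Then $U_\mu^TZ_\lambda\xi$ is a translate of $\omega_\mu(\lambda)G_\mu\xi$. Its $R$ coordinates are independent. Each has density at most $(d+1)\sqrt r/2$, because some entry of $\xi$ has modulus at least $r^{-1/2}$. Hence
$$\Pr\big(|Z_\lambda\xi|\le3\eta\big)\le\big(3\eta(d+1)\sqrt r\big)^R\le\eta^{15d}.$$

Take an $\eta^6$-net of $\Lambda$ for $\|\cdot\|_\infty$ with at most $\eta^{-7d}$ points. Take an $\eta^2$-net of the unit sphere of $\mathbb R^r$ with at most $\eta^{-6d}$ points. With probability at least $1-\eta^{2d}$, all pairs of net points satisfy $|Z_\lambda\xi|>3\eta$. By (5), passing to an arbitrary pair loses at most $\eta+R\eta^2\le2\eta$. This proves (6).

For a unit vector $z=Z_\lambda\xi$, (6) gives $|\xi|\le1/\eta$. By (4), $|P_\lambda^-z|\le3dR\eta^2\le\eta$. Since $\|A_\lambda\|\le1$, we obtain $z^TA_\lambda z\ge\alpha(\lambda)-\eta-2\eta^2$, which implies (7). ∎

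From now on assume (3), (6) and (7). The *circumvent set* is
$$\mathcal Z=\big\{(A_\lambda-cI)_+w+z:\ \lambda\in\Lambda,\ c\ge\alpha(\lambda),\ w\in\mathbb S,\ z\in\operatorname{ran}Z_\lambda,\ |z|\le3\big\}.$$
Its elements have norm at most $5$.

Let $\mathcal N$ consist of the vectors $U_\mu\zeta+Z_\lambda\xi$, where $\mu\in\mathcal G$ and $(\zeta,\lambda,\xi)\in\eta^7\mathbb Z^{R+d+r}$ satisfies $|\zeta|\le2$, $\lambda\in\Lambda$ and $|\xi|\le3/\eta$. This set has $\eta^{-O(d)}$ elements.

**Lemma IV.3.** *Every point of $\mathcal Z$ is within $6\eta$ of $\mathcal N$.*

*Proof.* Let $w'=(A_\lambda-cI)_+w$. Then $|w'|\le2$, and $|(I-P_\lambda^+)w'|\le\eta$ because $c\ge\alpha(\lambda)$. Choose $\mu\in\mathcal G$ with $\|\lambda-\mu\|_\infty\le\tau$, and put $\zeta=U_\mu^Tw'$. By (4),
$$|w'-U_\mu\zeta|\le\eta+6d\eta^3\le2\eta.$$
By (6), $z=Z_\lambda\xi$ with $|\xi|\le3/\eta$. Round each coordinate of $(\zeta,\lambda,\xi)$ towards zero to the lattice. This preserves the three constraints. By (5), it changes $U_\mu\zeta+Z_\lambda\xi$ by at most $\sqrt R\,\eta^7+3\eta+R\sqrt r\,\eta^7\le4\eta$. ∎

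### B. Circumventing All Constraints at Once

Each $\lambda\in\Lambda$ combines the constraints into a single quadratic inequality. We deform a path so that it respects this one inequality, continuously in $\lambda$. Lemma II.1 then selects values of $\lambda$ at which all the constraints hold together.

**Lemma IV.4.** *Let $2\eta\le\sigma\le1/25$ and $y\in[-1,1]^d$. Let $w:[0,1]\to\mathbb S$ be a path with $\|H(w(t))-y\|_\infty\le\sigma$ for all $t$. Then the set*
$$\mathcal O=\{v\in\mathbb S:\|H(v)-y\|_\infty<4\sigma\}$$
*contains:*

*(a) a connected set containing $w(0)$ and $w(1)$, all of whose points have the form $c_1w(i)+c_2\beta$ with $i\in\{0,1\}$, $\beta\in\mathcal Z$ and $c_1,c_2\in[0,\sigma^{-2}]$;*

*(b) a path from $w(0)$ to a point $c\beta$ with $\beta\in\mathcal Z$ and $c\in[0,\sigma^{-2}]$.*

*Proof.* Let $s:[0,1]\to[0,1]$ be a continuous function, to be chosen in Step 3.

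**Step 1: the deformation.** For $(t,\lambda)\in[0,1]\times\Lambda$, define the continuous quantities
$$B=A_\lambda-(\lambda^Ty-4\sigma)I,\qquad \chi=\max\{0,\ \alpha(\lambda)-\lambda^Ty+2\sigma\},$$
$$W=\big(B-(2\sigma+\chi)I\big)_+,\qquad F_0=(1-s)w+sWw.$$
We have $\|B\|\le3$, $\chi\le3$ and $w^TBw\ge3\sigma$. Also $W=(A_\lambda-cI)_+$ with $c=\max\{\alpha(\lambda),\lambda^Ty-2\sigma\}$.

The map $J=Z_\lambda^TBF_0$ sends a compact subset of $\mathbb R^{d+1}$ continuously into $\mathbb R^{d+2}$. Approximate it uniformly by a polynomial map. The image of that map has measure zero, so a small translation gives a nowhere vanishing continuous $\tilde J$ with $|J-\tilde J|\le\eta\sigma^3/48$. Put
$$\xi=\tilde J/|\tilde J|,\qquad z=Z_\lambda\xi/|Z_\lambda\xi|.$$
By (6), $z$ is continuous and
$$z^TBF_0=\frac{\xi^TJ}{|Z_\lambda\xi|}\ge-\frac{\sigma^3}{48}. \tag{8}$$
Define
$$\beta=Ww+\chi z\in\mathcal Z,\qquad F=F_0+s\chi z=(1-s)w+s\beta.$$

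**Step 2: one inequality.** The matrix $BW$ is positive semidefinite, and $B\succeq2\sigma I$ on the range of $W$. Therefore
$$F_0^TBF_0\ge3\sigma(1-s)^2+2\sigma s^2|Ww|^2.$$
If $\chi>0$, then (7) gives $z^TBz\ge\chi+2\sigma-2\eta\ge\sigma$. Furthermore,
$$|Ww|\ge w^TWw\ge w^TBw-2\sigma-\chi\ge\sigma-\chi,$$
so $|Ww|^2+\chi^2\ge\sigma^2/2$. With (8), these estimates give
$$F^TBF\ge3\sigma(1-s)^2+\frac{\sigma^3}2s^2-\frac{\sigma^3}8\ge\frac{\sigma^3}8.$$
It follows that $|F|^2\ge\sigma^3/24\ge\sigma^4$. The unit vector $v=F/|F|$ is thus continuous in $(t,\lambda)$. It satisfies $v^TBv>0$, that is,
$$\lambda^T\big(H(v)-y\big)>-4\sigma. \tag{9}$$

**Step 3: all inequalities.** Let $\Pi$ be the Euclidean projection onto $\Lambda$. Apply Lemma II.1 to
$$\Phi(t,\lambda)=\Pi\big(\lambda-H(v(t,\lambda))+y\big).$$
At a fixed point, $\lambda$ minimizes the linear function $\lambda'\mapsto\lambda'^T(H(v)-y)$ over $\Lambda$. The minimum equals $-\|H(v)-y\|_\infty$, so (9) gives $v\in\mathcal O$.

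The image under $v$ of the connected set in Lemma II.1 is therefore a connected subset of $\mathcal O$. It contains a point with $t=0$ and a point with $t=1$. Each of its points equals $((1-s)w(t)+s\beta)/|F|$ with $1/|F|\le\sigma^{-2}$.

For (a), first reparametrize $w$ to be constant on $[0,1/3]$ and on $[2/3,1]$. Take $s(0)=s(1)=0$ and $s=1$ on $[1/3,2/3]$.

For (b), take $s(t)=t$. Since $\mathcal O$ is open in $\mathbb S$, its components are path connected. ∎

### C. Construction of the Graph

Let $a,b\in\mathbb B$, and put $\mathcal A=\{\hat a/|\hat a|,\ \hat b/|\hat b|\}$. For $v_0\ne0$, write $\pi(v)=(v_1,\dots,v_n)/v_0$. The vertex set $V\subset\mathbb R^n$ consists of all well-defined points
$$\pi(c_1\nu_1+c_2\nu_2),\qquad \nu_1,\nu_2\in\mathcal N\cup\mathcal A,\quad c_1,c_2\in\eta\mathbb Z\cap[0,\rho^{-4}].$$
If $n<R$, let $V$ instead consist of $a$, $b$ and the points of $\frac{\varepsilon}{20\sqrt n}\mathbb Z^n$ in $\mathbb B$. In both cases $a,b\in V$. Join two vertices by a straight edge when their distance is at most $\varepsilon/10$.

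**Theorem IV.5.** *For any $k$ normalized quadratics, this graph has $(k/\varepsilon)^{O(k)}$ vertices and is constructed in $(k/\varepsilon)^{O(k)}N\log n$ operations. With probability at least $3/4$, it has both of the following properties.*

*(a) Let $\mathcal I=[0,T]$ or $[0,\infty)$. For every continuous $x:\mathcal I\to\mathbb B$ with $x(0)=a$, there is a walk from $a$, with a continuous parametrization $\gamma$, such that*
$$\|Q(\gamma(t))-Q(x(t))\|_\infty\le\varepsilon\qquad\text{for all }t\in\mathcal I.$$
*If $\mathcal I=[0,T]$, the walk ends at a vertex, which can be taken to be $b$ when $x(T)=b$.*

*(b) Every $x\in\mathbb B$ is joined to a vertex by a path along which $\|Q-Q(x)\|_\infty\le\varepsilon$.*

*Proof.* The size bound follows by counting. The cost follows from Lemma IV.1, since all distances between vertices take $O(n(\#V)^2)$ operations. Suppose first that $n\ge R$. Conditions (3), (6) and (7) hold with probability at least $3/4$, and we assume them.

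**Step 1: replace the path on the sphere.** Put $w(t)=\hat x(t)/|\hat x(t)|$, so that $H_0(w(t))\ge1/2$. Choose a locally finite partition $0=t_0<t_1<\cdots$ of $\mathcal I$ such that $H(w(t))$ stays within $\rho$ of $y_i=H(w(t_i))$ on $[t_i,t_{i+1}]$.

Apply Lemma IV.4(b), with $\sigma=\rho$, to the constant path $w(t_i)$. It joins $w(t_i)$ to a point $h_i\in[0,\rho^{-2}]\,\mathcal Z$, keeping $H$ within $4\rho$ of $y_i$. At $t_0$, take $h_0=w(0)\in\mathcal A$ instead. Do likewise at the last time if $x(T)=b$.

Now $h_i$ and $h_{i+1}$ are joined, through $w(t_i)$ and $w(t_{i+1})$, by a path on which $H$ stays within $5\rho$ of $y_i$. Lemma IV.4(a), with $\sigma=5\rho$, gives a connected set $K_i\ni h_i,h_{i+1}$ on which $H$ stays within $20\rho$ of $y_i$. Its points have the form
$$v=c_1\beta_1+c_2\beta_2,\qquad \beta_1,\beta_2\in\mathcal Z\cup\mathcal A,\quad c_1,c_2\in[0,\rho^{-4}]. \tag{10}$$

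**Step 2: return to $\mathbb R^n$.** On each $K_i$ we have $v_0^2\ge1/2-20\rho\ge1/4$. The union of the $K_i$ is connected and contains $w(0)$, so $v_0\ge1/2$ throughout. Thus $\pi(K_i)$ is connected and lies in $\sqrt3\,\mathbb B$.

Since $q_j(\pi(v))=H_j(v)/H_0(v)$, for $v\in K_i$ and $t\in[t_i,t_{i+1}]$ we obtain
$$\|Q(\pi(v))-Q(x(t))\|_\infty\le(4+8)\,21\rho\le\varepsilon/2. \tag{11}$$

**Step 3: round to the graph.** In (10), round $c_1,c_2$ down to $\eta\mathbb Z$, and replace each element of $\mathcal Z$ using Lemma IV.3. This moves $v$ by at most $22\eta\rho^{-4}<1/4$. The map $\pi$ is $36$-Lipschitz on $\{v_0\ge1/4,\ |v|\le2\}$. Hence every point of $\pi(K_i)$ is within $792\eta\rho^{-4}\le\varepsilon/20$ of a vertex.

Choose a vertex $p_i$ within $\varepsilon/20$ of $\pi(h_i)$. Take $p_0=a$, and take $b$ as the last vertex when required.

Consider the closed balls of radius $\varepsilon/20$ that are centered at vertices and meet $\pi(K_i)$. They form a finite closed cover of a connected set, so their intersection graph is connected. Consequently a walk joins $p_i$ to $p_{i+1}$ within distance $\varepsilon/10$ of $\pi(K_i)$. Traverse it during $[t_i,t_{i+1}]$. The walk lies in $2\mathbb B$, where each $q_j$ is $5$-Lipschitz, so (11) proves (a).

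For (b), take the path of Lemma IV.4(b) from $\hat x/|\hat x|$ with $\sigma=\rho$. Apply $\pi$ and append a segment to the nearest vertex. The estimates of Steps 2 and 3 apply unchanged.

If $n<R$, every point of $\mathbb B$ is within $\varepsilon/20$ of a vertex, which gives (b). For (a), choose the partition so that $Q(x(t))$ varies by at most $\varepsilon/2$ on each interval, and apply the covering argument to $x([t_i,t_{i+1}])$. ∎

**Remark IV.6.** The graph does not depend on $\varphi_S$ or $\varphi_T$, and (a) preserves timing. It therefore serves every specification on the signal $Q(x(t))$ that is met with margin greater than $\varepsilon$. The speed of $\gamma$ is not controlled in (a).

## V. Synthesis for Reach-Avoid-Stay Specifications

**Algorithm 1**

**Input:** $Q$, $\varphi_S$, $\varphi_T$, $a$, $\delta$, and a speed $\bar v>0$.

1. Build the graph of Section IV with $\varepsilon=\delta/8$ and $b=a$.
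2. Delete every vertex $p$ with $\varphi_S(Q(p))<7\varepsilon$.
3. Search for a simple path from $a$ to a vertex $p$ with $\varphi_T(Q(p))\ge7\varepsilon$. If there is none, report failure.
4. Let $\gamma$ traverse this path at speed $\bar v$ and then rest. Return the feedback (2).

**Theorem V.1.** *Consider system (1) under Assumption 1, with a task as in Section II-C. Algorithm 1 uses $(k/\delta)^{O(k)}N\log n$ operations and has the following properties.*

*(a) If the task is $\delta$-feasible, it returns a feedback with probability at least $3/4$.*

*(b) Every returned path has length at most $L_0=(k/\delta)^{O(k)}$, independently of $n$.*

*(c) Every returned feedback ensures $x(t)\in\mathbf S$ for all $t\ge0$, $x(t)\in\mathbf T$ for all $t\ge L_0/\bar v$, and $|g(x)u|\le\bar f+\bar v$.*

*Moreover, at most $(k/\delta)^{O(k)}$ components of $\mathbf S$ contain a point with $\varphi_S\circ Q\ge\delta$.*

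*Proof.* Apply Theorem IV.5(a) to a $\delta$-feasible path. All vertices of the resulting walk survive step 2, and its last vertex passes the test in step 3. This proves (a). A simple path has length at most $\#V\cdot\varepsilon/10$, which proves (b).

Every point of the funnel is within $1.1\varepsilon$ of a surviving vertex, and such vertices lie in $\mathbf S\subset\mathbb B$. Thus $\varphi_S\circ Q\ge7\varepsilon-5.5\varepsilon>0$ in the funnel. The same estimate puts its final cross-section in $\mathbf T$. Theorem III.1 gives (c).

Finally, take a graph with property (b) of Theorem IV.5. Each component in the last assertion contains one of its vertices. ∎

Randomness affects only whether a controller is found. Repeating the algorithm $m$ times reduces the failure probability to at most $4^{-m}$.

For ellipsoids, the normalized margin can be replaced by Euclidean clearance.

**Corollary V.2.** *Let the state space, the target and the obstacles be $k$ ellipsoids contained in $\mathbb B$, with arbitrary overlaps and eccentricities. Suppose a closed ball of radius $\delta\le1/2$ centered at $a$ can be moved into the target while staying in the state space and avoiding the obstacles. Then a safe funnel of length $(k/\delta)^{O(k)}$ exists. It can be found, with probability at least $3/4$, in $(k/\delta)^{O(k)}n^3$ operations from representations $c+P\mathbb B$ of the ellipsoids with $P\succeq0$.*

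*Proof.* Each ellipsoid has $|c|\le1$ and $\|P\|\le1$. For an obstacle, put
$$\ell(x)=\big|(P+\tfrac\delta2I)^{-1}(x-c)\big|,\qquad q=\tfrac{\delta^2}9(\ell^2-1).$$
This quadratic is normalized and is nonpositive on the obstacle. If $\ell(x)\le1+\delta/4$, the distance from $x$ to the obstacle is at most $\frac\delta4+\frac\delta2(1+\frac\delta4)<\delta$. So $q\ge\delta^3/18$ along the path of the ball's center.

The state space and the target each contain a ball of radius $\delta$, so they have $P\succeq\delta I$. For them, use the normalized quadratic $q=\frac{\delta^2}9\big(1-|P^{-1}(x-c)|^2\big)$. At the center of any such ball, $|P^{-1}(x-c)|\le1-\delta$, and hence $q\ge\delta^3/9$.

Apply Theorem V.1 with margin $\delta^3/18$. ∎

The graph also yields nearly shortest paths, at a higher cost in $k$ and $\delta$.

**Corollary V.3.** *For a $\delta$-feasible task, let $L^*$ be the infimum of the lengths of $\delta$-feasible paths, and let $\theta>0$. With probability at least $1/2$, a polygonal path in $\mathbf S$ from $a$ to $\mathbf T$ of length at most $L^*+\theta$ can be found in $C(k,\delta,\theta)\,N\log n$ operations.*

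*Proof.* If $L^*\ge L_0$, Algorithm 1 suffices. Otherwise, take a $\delta$-feasible path of length below $\min\{L_0,L^*+\theta/2\}$. Divide it into $m=\lceil20L_0/\delta\rceil$ equal arcs with endpoints $a=x_0,x_1,\dots,x_m$.

The vector $X=m^{-1/2}(x_1,\dots,x_m)$ lies in the unit ball of $\mathbb R^{mn}$. The functions $q_j(x_i)/m$ and $|x_i-x_{i-1}|^2/(4m)$ are normalized quadratics in $X$, with input size $O(mN)$. Apply Theorem IV.5(b) to them, with a sufficiently small accuracy depending only on $m,\delta,\theta$. Some vertex then encodes a polygon of length at most $L^*+\theta$ that passes three tests:

- every side has length at most $\delta/10$;
- $\varphi_S\circ Q\ge3\delta/4$ at every corner;
- $\varphi_T\circ Q\ge3\delta/4$ at its end.

Any polygon passing these tests lies in $\mathbf S$, by the Lipschitz bound. Return the shortest among these polygons and the output of Algorithm 1. ∎

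## VI. Examples and Lower Bounds

The first example shows that the exponent must be linear in $k$, and that the margin cannot be dropped.

**Theorem VI.1.** *There is an absolute constant $c>0$ with the following property. For all integers $K\ge1$ and $L\ge2$, there is a task in dimension $n=2KL$ with a ball as state space, $6K+2$ ellipsoidal obstacles and a half-space as target. It is $\delta$-feasible for $\delta=c/(K^2L^4)$, and every safe path to the target has length at least $L^K/\sqrt{2KL}$.*

For fixed $K$, this length is of order $\delta^{-(2K-1)/8}$, and also of order $n^{K-1/2}$.

*Proof.* Write $z=\sqrt{2KL}\,x$ in complex coordinates $z_{j,i}$, with $1\le j\le K$ and $1\le i\le L$. Put
$$z_{j,0}=1,\qquad \zeta_1=z_{1,1},\qquad \zeta_{j+1}=z_{j,L},\qquad S_j=\sum_{i=0}^{L-1}z_{j,i+1}\overline{z_{j,i}}.$$
Let $h_l$ range over the $3K+1$ real quadratics $|\zeta_j|^2-1$ for $j\le K+1$, and the real and imaginary parts of $S_j-L\zeta_j$ for $j\le K$. For an absolute constant $C\ge1$, the matrices of $\tilde h_l=h_l/(CKL^2)$ in the variable $\hat x$ have norm at most $1/2$.

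Define the safe set by positivity of the normalized quadratics
$$\tfrac12\big(\tfrac12-|x|^2\big)+\delta,\qquad \tfrac12\big(|x|^2-\tfrac12\pm\tilde h_l\big)+\delta.$$
The first defines a ball. The others are strictly convex and define the obstacles. Start where all $z_{j,i}=1$, and take the target $\{-\operatorname{Re}\zeta_1/\sqrt{2KL}>0\}$. Along the curve $z_{j,i}=\exp(\sqrt{-1}\,iL^{j-1}t)$, $0\le t\le\pi$, all safety quadratics equal $\delta$. So the task is $\delta$-feasible.

At any safe point, $\big||z|^2-KL\big|$ and all $|h_l|$ are at most $\nu=4CKL^2\delta$. With $N_j=\sum_{i=1}^L|z_{j,i}|^2$,
$$\begin{aligned}\sum_j\sum_{i=0}^{L-1}|z_{j,i+1}-\zeta_jz_{j,i}|^2
&=\sum_j\Big(N_j+|\zeta_j|^2(N_j+1-|\zeta_{j+1}|^2)-2\operatorname{Re}(\overline{\zeta_j}S_j)\Big)\\
&=2|z|^2-2KL+O(\nu KL)=O(\nu KL).\end{aligned}$$
For small $c$, we have $|\zeta_j|^i\in[0.9,1.1]$ for all $i\le L$. Telescoping and Cauchy–Schwarz then give
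$$|\zeta_{j+1}-\zeta_j^L|=O\big(\sqrt{\nu KL^2}\big)=O(\sqrt c)\le1/10.$$

Along a safe path, let $\theta_j$ be the continuous argument of $\zeta_j$, starting at zero. Then $|\theta_{j+1}-L\theta_j|\le1/4$ throughout. At the target $|\theta_1|\ge\pi/2$, so $|\theta_{K+1}|\ge(\pi/2-1/4)L^K$. Since $|\zeta_{K+1}|\ge0.9$, this coordinate travels a distance of at least $L^K$. Rescaling to $x$ proves the claim. ∎

The second example shows that convexity and bounded curvature cannot replace the quadratic structure.

**Theorem VI.2.** *There is $c>0$ such that, for all large $n$, there is a convex $C^2$ function $p$ with $2I\preceq\nabla^2p\preceq5I$ on $\mathbb B$ and the following property. For a suitable initial state and half-space target, the task with constraints $1-|x|^2>0$ and $p(x)>0$ is feasible with margin $10^{-5}$, but every safe path to the target has length at least $e^{cn}$.*

*Proof.* By concentration on the sphere and a union bound, there are unit vectors $v_1,\dots,v_{M+1}$, with $M$ exponential in $n$, such that $|v_i^Tv_j|\le0.01$ for $i\ne j$. Let $m_i$ be the unit vector along $v_i+v_{i+1}$. Then $m_i^Tm_{i+1}\ge0.45$, and $|m_i^Tm_j|\le0.05$ for $|i-j|\ge2$. Put
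$$p(x)=|x|^2-1+\sum_{i=1}^M\max\{0,m_i^Tx-0.8\}^3,\qquad D_i=\{x\in\mathbb B:m_i^Tx>0.8\}.$$
If $x\in D_i$ and $|i-j|\ge2$, then $m_j^Tx\le\sqrt{2.1}-0.8<0.65$. So $D_i$ and $D_j$ are at least $0.15$ apart. In particular, at most two summands are nonzero at any point of $\mathbb B$, which gives the Hessian bound.

Take the target $\{m_M^Tx>0.8\}$. Join $m_1,\dots,m_M$ by great-circle arcs, and scale this path by $\sqrt{1-10^{-5}}$. Let its first point be the initial state. At each of its points, some $m_i^Tx\ge0.85$. The path therefore has the stated margin.

Every safe point lies in some $D_i$, and the index changes by at most one over a distance of $0.1$. Hence every safe path to the target has length at least $(M-2)/10$. ∎

## VII. Conclusion

For fully actuated systems and tasks described by $k$ normalized quadratics, a margin $\delta$ removes the state dimension from the size of the abstraction and from the length of the funnel. Both are $(k/\delta)^{O(k)}$, and the exponent is optimal up to a constant factor. The dimension enters the synthesis only through the factor $N\log n$. The constant in our exponent is large, and no claim of practical efficiency is made. Finding the best constant and treating underactuated systems remain open.

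## References

[1] R. Das and P. Jagtap, "Funnel-based control for reach-avoid-stay specifications," arXiv:2308.15803, 2023.

[2] P. Tabuada, *Verification and Control of Hybrid Systems: A Symbolic Approach*. Springer, 2009.

[3] J. Canny, *The Complexity of Robot Motion Planning*. MIT Press, 1988.

[4] S. Basu and M.-F. Roy, "Divide and conquer roadmap for algebraic sets," *Discrete Comput. Geom.*, vol. 52, 2014.

[5] H. Kumar, S. Paternain, and A. Ribeiro, "Navigation of a quadratic potential with ellipsoidal obstacles," arXiv:1908.08509, 2019.

[6] A. Ilchmann, E. P. Ryan, and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM Control Optim. Calc. Var.*, vol. 7, 2002.

[7] C. P. Bechlioulis and G. A. Rovithakis, "Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[8] A. Barvinok, "On the Betti numbers of semialgebraic sets defined by few quadratic inequalities," *Math. Z.*, vol. 225, 1997.

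[9] D. Grigoriev and D. V. Pasechnik, "Polynomial-time computing over quadratic maps I: Sampling in real algebraic sets," *Comput. Complexity*, vol. 14, 2005.

[10] S. Basu, D. V. Pasechnik, and M.-F. Roy, "Computing the Betti numbers of semi-algebraic sets defined by partly quadratic systems of polynomials," arXiv:0806.3911, 2008.

[11] M. Coste and S. Moussa, "Geodesic diameter of sets defined by few quadratic equations and inequalities," arXiv:1009.0452, 2010.

[12] E. Hazan and T. Koren, "A linear-time algorithm for trust region problems," *Math. Program.*, vol. 158, 2016.

[13] A. Agrachev and A. Lerario, "Systems of quadratic inequalities," *Proc. London Math. Soc.*, vol. 105, 2012.

[14] F. E. Browder, "On continuity of fixed points under deformations of continuous mappings," *Summa Brasil. Math.*, vol. 4, 1960.

[15] C. Davis and W. M. Kahan, "The rotation of eigenvectors by a perturbation. III," *SIAM J. Numer. Anal.*, vol. 7, 1970.

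[16] N. Halko, P. G. Martinsson, and J. A. Tropp, "Finding structure with randomness," *SIAM Review*, vol. 53, 2011.
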